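# Coverage Improvement and Fast Mixing of the Affine-Invariant Ensemble Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stretch move of Goodman and Weare, the default sampler of the package emcee, builds each proposal from the current positions of $N$ walkers. Despite its wide use, to our knowledge no convergence rate is known for it, even on Gaussian targets. We prove that for every log-concave density on $\mathbb R^d$, $d\ge2$, and every $N\ge d+2$, its spectral gap is at least $c/(Nd^{29})$ for a universal constant $c>0$. The bound requires no smoothness, strong convexity or conditioning assumption. The threshold $d+2$ and the dependence on $N$ are optimal. Our proof adapts the coverage improvement principle from on-policy preference learning: the better the walkers cover the target, the longer their moves, and the faster their coverage can improve further. As a consequence, the burn-in from a small ellipsoid is logarithmic in its condition number $\kappa$ relative to the target. In contrast, freezing the walkers that generate the proposals forces a relaxation time of order at least $\sqrt{\kappa/d}$. We also obtain explicit rates for ensemble Langevin dynamics and the snooker sampler, and show that the walk and differential evolution moves can have exponentially small gaps.

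## 1 Introduction

Markov chain Monte Carlo methods slow down when the target is much wider in some directions than in others. A preconditioner removes the difficulty, but a good one is rarely known in advance. Ensemble samplers avoid choosing one: they run several walkers and build the proposal for each from the positions of the others (Gilks et al., 1994; ter Braak, 2006; Goodman and Weare, 2010). The best-known example is the *stretch move*, which slides one walker along the line through a second. It uses only density evaluations, commutes with affine changes of variables, and has become a standard tool in the physical sciences through emcee (Foreman-Mackey et al., 2013).

The weakness of this design is that the proposals inherit any degeneracy of the ensemble. Walkers that lie near a hyperplane can only take tiny steps away from it, and the algorithm has no regularizer to prevent this. Affine invariance does not help, since a map that makes the target round also distorts the ensemble. Such states are not exotic: the usual initialization puts all walkers in a very small ball.

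Existing theory does not say how long the stretch move takes to recover. Tan and Chen (2026) describe the quantitative convergence theory of affine-invariant ensemble samplers, and geometric ergodicity in particular, as a basic open question. They prove geometric ergodicity for a gradient-based relative, the ensemble Langevin dynamics, when the potential has bounded Hessian and is strongly convex outside a ball. We answer the question for the stretch move on all log-concave targets, with an explicit rate.

**Our contributions.** Our starting point is an idea of Kim, Yun, Lee and Jun (2026) from language model alignment. They measure in Loewner order how well a sampling policy covers its target, and follow this quantity during training. Their **coverage improvement principle** says that once the batch is large enough, on-policy sampling repairs its own coverage without added exploration. We view the ensemble as an on-policy batch, and show that $d+2$ walkers are enough, however poor the initial coverage.

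- In Section 3, we prove a coverage improvement property for ensembles. We deduce a spectral gap of at least $c/(Nd^{29})$ and a burn-in time logarithmic in the initial condition number.
- In Section 2.2, we show that the gap deteriorates polynomially in the condition number if the proposals are made off-policy, and that it vanishes if $N\le d+1$.
- In Section 4, we transfer the result to ensemble Langevin dynamics and the snooker sampler. We also show that it fails for the walk and differential evolution moves.

Appendix A discusses earlier work and the origin of our techniques. Appendices B–D contain the proofs.

## 2 Formalization of Ensemble Sampling

### 2.1 Problem Setup

**Notation.** We take $d\ge2$. The symbols $\lesssim,\gtrsim$ hide universal constants, and $|\cdot|$ is the Euclidean or Frobenius norm. An *ensemble* is a matrix $X\in\mathbb R^{d\times N}$ whose columns $x_1,\dots,x_N$ are the walkers. Its mean is $\bar x$ and its covariance is $S(X)=\frac1N\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. It is *nondegenerate* if $S(X)$ is invertible.

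**Assumption 1.** *The target $\pi$ is a log-concave probability density on $\mathbb R^d$.*

This includes the uniform distribution on any convex body. We write $\Sigma$ for the covariance of $\pi$ and set
$$U=\ln\frac{\sup\pi}{\pi}\in[0,\infty],\qquad \Pi(X)=\prod_{i=1}^N\pi(x_i).$$
The target is *isotropic* if it has mean zero and $\Sigma=I$.

**The stretch move.** To move walker $i$ with partner $j\ne i$, draw $z$ from the density $g(z)=(2z)^{-1/2}$ on $[\frac12,2]$ and propose $y=x_j+z(x_i-x_j)$. Replace $x_i$ by $y$ with probability $\min\{1,z^{d-1}\pi(y)/\pi(x_i)\}$. These are the standard settings. The resulting kernel $P_{ij}$ is reversible with respect to $\Pi$, with Dirichlet form
$$\mathcal E_{ij}(f)=\frac12\iint g(z)\min\{\Pi(X),z^{d-1}\Pi(X')\}\,\big(f(X')-f(X)\big)^2\,dz\,dX,\tag{1}$$
where $X'$ is the proposed ensemble. Let $P$ and $\mathcal E$ be the averages of $P_{ij}$ and $\mathcal E_{ij}$ over ordered pairs. The spectral gap is
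$$\operatorname{Gap}(P)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\Pi f},$$
where $f$ ranges over nonconstant functions in $L^2(\Pi)$. The derivatives along stretch moves are denoted by
$$\partial_{ij}h(X)=(x_j-x_i)\cdot\nabla_{x_i}h(X),\qquad \Gamma h=\sum_{i\ne j}(\partial_{ij}h)^2 .$$

**Coverage.** Write $\hat x=(1,x)\in\mathbb R^{d+1}$, and let $\hat X$ be the matrix with columns $\hat x_i$. The coverage of the target by the ensemble is
$$\mathcal C(X)=\inf\Big\{C>0:\ \mathbb E_{x\sim\pi}[\hat x\hat x^\top]\preceq \frac CN\hat X\hat X^\top\Big\}.\tag{2}$$
Smaller values are better. This is the Loewner-order coverage used by Kim et al. (2026), applied to the augmented features from their centered Kiefer–Wolfowitz lemma. The augmentation matters here. It makes $\mathcal C(X)$ large both when the ensemble is thin and when it is far from the target relative to its own size.

The chain, $\Gamma$ and $\mathcal C$ are unchanged when the same invertible affine map is applied to the target and the walkers. We may therefore assume in the proofs that $\pi$ is isotropic.

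**Initialization.** Let $\mathcal B=\{x:(x-x_0)^\top S_0^{-1}(x-x_0)\le d+2\}$ be an ellipsoid, so that the uniform law on $\mathcal B$ has covariance $S_0$. Its *condition number* $\kappa$ is the smallest number such that $\Sigma\preceq\kappa S_0$.

### 2.2 Lower Bounds for Frozen or Small Ensembles

We first show that the partners must move. Consider the off-policy chain in which a single walker makes stretch moves with partners drawn from a fixed set of points in $\mathcal B$. This chain is reversible with respect to $\pi$, but it stays tied to the shape of $\mathcal B$.

**Proposition 2.1** (Frozen partners). *Under Assumption 1, if $x_0$ is the mean of $\pi$, the off-policy chain has spectral gap at most $5\sqrt{(d+2)/\kappa}$.*

The ensemble must also be large enough. The following obstruction is familiar; compare Garbuno-Inigo, Nüsken and Reich (2020).

**Proposition 2.2** (Too few walkers). *If $2\le N\le d+1$, then $\operatorname{Gap}(P)=0$ for every target.*

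## 3 Fast Convergence of the Stretch Move

We study the sampler without any modification, in the random-scan form below. Corollary 3.4 also treats sweeps through the walkers.

> **Algorithm 1: Affine-invariant ensemble sampler**
>
> **Require:** density $\pi$ up to a constant, ensemble $X$, number of updates $k$
>
> Repeat $k$ times:
> 1. Choose an ordered pair $i\ne j$ uniformly, and draw $z\sim g$.
> 2. Set $y=x_j+z(x_i-x_j)$.
> 3. With probability $\min\{1,z^{d-1}\pi(y)/\pi(x_i)\}$, set $x_i\leftarrow y$.
>
> **Return** $X$.

### 3.1 Convergence Analysis

We first show that every nondegenerate ensemble of $d+2$ walkers has a route to good coverage. The routes are used only in the analysis.

**Proposition 3.1** (Coverage improvement). *Let $\pi$ be isotropic and log-concave. Set $N=m:=d+2$, $\tau=m^{-2}$ and $K=2304\,m^4$. There are random affine maps $X\mapsto X_t$, $0\le t\le\tau$, with $X_0=X$ and the following properties.*

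1. *For every nondegenerate $X$, with probability at least $7/8$,*
$$\mathcal C(X_t)\le K^2/t^2\quad\text{for all }t\in(0,\tau].\tag{3}$$
2. *For every $C^1$ function $h$, whenever $X_t$ is nondegenerate,*
$$\Big|\frac{d}{dt}h(X_t)\Big|\le4\sqrt{\mathcal C(X_t)\,\Gamma h(X_t)} .$$
3. *The walkers $x_i(t)$ of $X_t$ satisfy $U(x_i(t))\le U(x_i)+8/m$, and $X\mapsto X_t$ has Jacobian determinant at least $e^{-2}$.*
4. *For every Borel set $A$, the function $X\mapsto\mathbb P(X_\tau\in A)$ is $57m^{5/2}$-Lipschitz.*

The first two properties feed into each other. Measured in stretch moves, the path has speed at most $4\sqrt{\mathcal C(X_t)}\le4K/t$. Doubling $t$ therefore costs a length of at most $4K$, and divides the coverage bound by four. Neither number depends on the initial coverage.

When we integrate along the paths, the coverage cancels. What remains is a Poincaré inequality whose constant does not depend on the target.

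**Proposition 3.2** (Affine-invariant Poincaré inequality). *Under Assumption 1, for $N\ge d+2$ and every bounded $C^1$ function $h$,*
$$\operatorname{Var}_\Pi h\lesssim\frac{d^{16}}N\int\Gamma h\,d\Pi .$$

It remains to pass from derivatives to finite moves, which may be rejected. A stretch move with $z<1$ replaces a walker by a convex combination of two walkers. Convexity of $U$ then controls the density after the move, even at a corner of the support or far in the tails. This yields our main result.

**Theorem 3.3** (Spectral gap of the stretch move). *There is a universal constant $c>0$ such that, for every log-concave density on $\mathbb R^d$ and every $N\ge d+2$,*
$$\operatorname{Gap}(P)\ge\frac{c}{Nd^{29}} .$$

For the next statement, a *sweep* is a sequence of $N$ stretch moves that moves each walker once. The order and the partners are chosen afresh in each sweep, independently of the positions, and each walker's partner is marginally uniform among the other walkers. Examples are the cyclic scan of Goodman and Weare and the parallel update of two randomly chosen halves.

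**Corollary 3.4** (Burn-in and geometric ergodicity). *Under Assumption 1, let $N\ge d+2$ and $\varepsilon\in(0,1)$. Start the walkers independently and uniformly in $\mathcal B$, and set*
$$H=N\Big(\frac d2\ln\kappa+\sup_{\mathcal B}U\Big)+\ln\frac1\varepsilon .$$
*The law of the ensemble is within $\varepsilon$ of $\Pi$ in total variation after $O(Nd^{29}H)$ updates of Algorithm 1, or after $O(N^2d^{29}H)$ sweeps. Moreover, Algorithm 1 is geometrically ergodic from $\Pi$-almost every initial ensemble.*

A badly shaped initialization thus costs the ensemble a one-time charge of order $\ln\kappa$. With frozen partners, it leaves a permanent factor of at least $\sqrt\kappa$ in the relaxation time.

**Remark 3.5** (Beyond log-concavity). Suppose the log-density of the target differs from that of a log-concave density by a function of oscillation $\omega$. Then Proposition 3.2 and Theorem 3.3 hold with a loss of $e^{(d+2)\omega}$, independent of $N$ (Appendix C.1).

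**Remark 3.6** (Sharpness and scope). Testing with a function of one walker gives $\operatorname{Gap}(P)\le2/N$, so the dependence on $N$ in Theorem 3.3 is optimal. The threshold $d+2$ is optimal by Proposition 2.2. We have not optimized the exponent $29$, and it should not be read as a prediction of practical performance. We do not treat the variant in which the split into two halves is fixed for the whole run.

## 4 Other Ensemble Samplers

The ensemble Langevin dynamics of Garbuno-Inigo, Nüsken and Reich (2020) is the $\Pi$-reversible diffusion with Dirichlet form
$$\mathcal E_{\mathrm L}(h)=\sum_{i=1}^N\int\nabla_{x_i}h^\top S(X)\,\nabla_{x_i}h\,d\Pi .$$
The snooker sampler of Gilks et al. (1994) chooses a uniform pair $i\ne j$ and resamples $x_i$ from its conditional law given the other walkers and the line through $x_i$ and $x_j$.

**Corollary 4.1.** *Under Assumption 1, let $N\ge d+2$. Then $\operatorname{Var}_\Pi h\lesssim Nd^{16}\,\mathcal E_{\mathrm L}(h)$ for every bounded $C^1$ function $h$. The snooker sampler has spectral gap at least $c/(2Nd^{29})$.*

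Affine invariance alone does not give such bounds. The walk move (Goodman and Weare, 2010) adds to $x_i$ a centered Gaussian vector with the empirical covariance of a set of other walkers. The differential evolution move (ter Braak, 2006) adds a multiple of the difference of two other walkers. Both then apply the Metropolis rule. Their increments do not depend on $x_i$, so they cannot point a walker out of a corner.

**Proposition 4.2.** *For the uniform distribution on $[0,1]^d$ and any $N\ge3$, the random-scan walk and differential evolution samplers have spectral gap at most $2^{-d}/N$.*

## 5 Conclusion

We have shown that $d+2$ walkers making stretch moves mix in polynomial time on every log-concave target, with a logarithmic charge for poor initial conditioning. The proof treats the coverage of the ensemble as a changing quantity, which sets the speed of the sampler and improves as the sampler moves. Finding the true dependence on the dimension remains open.

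## A Related Work

### A.1 Theory of ensemble samplers

Roberts and Gilks (1994) study qualitative convergence of adaptive direction sampling. Huijser et al. (2022) and Chen (2025) study how the stretch move behaves in high dimension. Garbuno-Inigo, Hoffmann, Li and Stuart (2020) analyze the mean-field limit of ensemble Langevin dynamics, and Garbuno-Inigo, Nüsken and Reich (2020) prove ergodicity of a finite ensemble with $N\ge d+2$.

The closest work is Tan and Chen (2026), who use a Lyapunov function involving the inverse ensemble covariance and also treat time discretizations. For the diffusion, Corollary 4.1 adds a rate that depends only on $d$ and $N$ and holds for all log-concave targets. Our main theorem concerns a different, gradient-free chain. Hird et al. (2026) give non-asymptotic bounds for schemes that learn and then apply a preconditioner, assuming Wasserstein contraction.

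### A.2 Geometric random walks

Hit-and-run mixes rapidly from a cold start, but its rate depends polynomially on the roundness of the target, so it is combined with a rounding procedure (Lovász and Vempala, 2006, 2007). The Dikin walk is affine-invariant but needs an explicit barrier (Kannan and Narayanan, 2012). Theorem 3.3 needs neither rounding nor a barrier. Its exponent is much worse than those of these purpose-built methods.

### A.3 Origin of the techniques

From Kim et al. (2026) we take the plan of tracking coverage as the sampler moves, the comparison with a frozen sampler, and the augmented moment matrix. Their one-step estimate is statistical and needs a batch as large as the initial coverage. Proposition 3.1 replaces it with a geometric estimate.

Paths that leave a singular set at a linear rate underlie weighted Poincaré inequalities on Lipschitz and John domains (Boas and Straube, 1988; Hurri-Syrjänen, 1994). Narayanan et al. (2023) use related geometry for cold starts. Lemma B.3 is a smoothed condition number bound in the spirit of Sankar et al. (2006) and Bürgisser et al. (2008), made uniform along a line of matrices.

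We also use the overlap argument of Lovász and Simonovits (1993) and path comparison as in Diaconis and Saloff-Coste (1993). The comparison of scan orders resembles known results for Gibbs samplers (Chlebicka et al., 2025).

## B Analysis of Coverage Improvement

In Appendices B and C.1, $\pi$ is isotropic and $N=m=d+2\ge4$ unless stated otherwise. For a matrix $M$ with more columns than rows, write $\sigma(M)=\min_{|u|=1}|u^\top M|$. Eq. (2) then reads
$$\mathcal C(X)=m/\sigma(\hat X)^2 .$$

The *bump law* on an interval of length $\ell$ is the affine image of the density $30u^2(1-u)^2$ on $[0,1]$. Its density is $C^1$ on $\mathbb R$ and at most $2/\ell$. Its score, the derivative of its log-density, has mean zero and variance $40/\ell^2$.

### B.1 Proof of Proposition 3.1

Let $r=1/(9\sqrt m)$. Let $W\in\mathbb R^{(d+1)\times m}$ have independent entries and columns $(\xi_i,w_i)$. Each $\xi_i$ has the bump law on $[1,2]$, and each coordinate of $w_i$ has the bump law on $[0,r]$. Define
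$$x_i(t)=\frac{x_i+tw_i}{1+t\xi_i},\qquad y_i=\frac{w_i}{\xi_i}.$$
Walker $i$ moves along the segment towards $y_i$, and $|y_i|\le1/9$. The random speeds $\xi_i$ spread a distant ensemble along its direction of travel.

**Step 1: Coverage.** We have $\hat X_t=(\hat X+tW)\operatorname{diag}(1+t\xi_i)^{-1}$ and $1+t\xi_i\le2$. Hence
$$\sigma(\hat X_t)\ge\frac t2\,\sigma(W+t^{-1}\hat X)\ge\frac t2\inf_{s\in\mathbb R}\sigma(W+s\hat X).$$
The entries of $W$ have densities at most $2/r=18\sqrt m$. By Lemma B.3, the infimum is less than $\delta$ with probability at most $144m^{7/2}\delta$. Take $\delta=2\sqrt m/K$, which makes this bound $1/8$. Outside this event, $\sigma(\hat X_t)\ge t\sqrt m/K$ for all $t\in(0,\tau]$, which is Eq. (3).

**Step 2: Speed.** Differentiation gives
$$\dot x_i(t)=\frac{\xi_i}{1+t\xi_i}\big(y_i-x_i(t)\big).$$
Let $b_i\in\mathbb R^m$ be the least-norm solution of $\hat X_tb_i=\hat y_i$. Then $|b_i|\le2/\sigma(\hat X_t)$. The first row of this equation says $\sum_jb_{ij}=1$, so
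$$y_i-x_i(t)=\sum_{j\ne i}b_{ij}\big(x_j(t)-x_i(t)\big).$$
Thus $\frac d{dt}h(X_t)=\sum_{i\ne j}a_{ij}\,\partial_{ij}h(X_t)$ with $|a_{ij}|\le2|b_{ij}|$. These coefficients satisfy $\sum a_{ij}^2\le16m/\sigma(\hat X_t)^2=16\,\mathcal C(X_t)$, and Cauchy–Schwarz gives property 2.

**Step 3: Density and volume.** We can write $x_i(t)=(1-\lambda)x_i+\lambda y_i$ with $0\le\lambda\le2\tau$. Since $U$ is convex and nonnegative, Lemma B.2(1) gives
$$U(x_i(t))\le U(x_i)+8d\tau\le U(x_i)+8/m .$$
For fixed $W$, the map $X\mapsto X_t$ is affine with determinant $\prod_i(1+t\xi_i)^{-d}\ge e^{-2\tau dm}\ge e^{-2}$.

**Step 4: The endpoint.** Condition on $\xi$. The event $\{X_\tau\in A\}$ then depends only on $X+\tau(w_1,\dots,w_m)$. Differentiate the density of this matrix with respect to $X$ in a unit direction and apply Cauchy–Schwarz. The scores of the entries are independent and centered, so the derivative of the conditional probability has absolute value at most $\sqrt{40}/(\tau r)\le57m^{5/2}$. Averaging over $\xi$ gives property 4. ∎

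### B.2 Proof of Proposition 3.2

We prove a more general statement, which Appendix C needs. For $0\le\beta\le1/(2m^2)$, define
$$V(X)=(1-\beta)\sum_iU(x_i)+\beta m\max_iU(x_i),\qquad \widetilde\Pi=(\sup\pi)^me^{-V},\qquad \mu=\frac{\widetilde\Pi}{\int\widetilde\Pi}.$$
We set $V=\infty$ where $\Pi=0$. The function $V$ is convex, so $\mu$ is log-concave. For $\beta=0$ we have $\mu=\Pi$.

Clearly $\widetilde\Pi\le\Pi$. By Lemma B.2(3),
$$\mathbb E_\Pi\Big[V-\sum_iU(x_i)\Big]=\beta m\,\mathbb E_\Pi\max_i\big(U(x_i)-\mathbb E_\pi U\big)\le\beta m\sqrt{md}\le\frac12 .$$
Jensen's inequality gives $\int\widetilde\Pi\ge e^{-1/2}$, and so
$$\widetilde\Pi\le\mu\le2\widetilde\Pi\le2\Pi.\tag{4}$$

**Proposition B.1** (Extended version for $d+2$ walkers). *For every bounded $C^1$ function $h$,*
$$\operatorname{Var}_\mu h\lesssim m^{15}\int\Gamma h\,d\mu .$$

*Proof.* Draw $X\sim\mu$ independently of $W$, and let $\mathcal G$ be the event in Eq. (3).

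**Step 1: The paths cross every cut.** Fix a Borel set $A$. Put
$$q(X)=\mathbb P_W(X_\tau\in A),\qquad R=\{|q-\mathbf 1_A|\ge\tfrac14\},\qquad \varphi=\min\{1,(2q-\tfrac12)_+\}.$$
At each point outside $R$, the function $\varphi$ equals $\mathbf 1_A$ and is locally constant. By property 4, $|\nabla\varphi|\lesssim m^{5/2}$. Eq. (4) gives $\int|X|^2d\mu\le2dm$, so Lemma B.2(4) yields
$$\min\{\mu(A),\mu(A^c)\}=\min_{a\in\mathbb R}\int|\mathbf 1_A-a|\,d\mu\le\mu(R)+\min_{a\in\mathbb R}\int|\varphi-a|\,d\mu\lesssim m^{7/2}\mu(R).$$

From a nondegenerate $X\in R$, the path ends on the other side of the cut with probability at least $1/4$. It violates Eq. (3) with probability at most $1/8$. Degenerate ensembles form a null set, so
$$\min\{\mu(A),\mu(A^c)\}\lesssim m^{7/2}\,\mathbb P\big(\mathcal G,\ \mathbf 1_A(X_\tau)\ne\mathbf 1_A(X)\big).$$
Take $A=\{h>s\}$ and integrate over $s\in\mathbb R$. For any median $\operatorname{med}h$ under $\mu$,
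$$\int|h-\operatorname{med}h|\,d\mu\lesssim m^{7/2}\,\mathbb E\big[\mathbf 1_{\mathcal G}\,|h(X_\tau)-h(X)|\big].\tag{5}$$

**Step 2: The coverage cancels.** Property 3 gives $V(X_t)\le V(X)+8$. Together with the Jacobian bound, this shows that $X_t$ has density at most $e^{10}\mu$. On $\mathcal G$ we have $t\le K/\sqrt{\mathcal C(X_t)}$ for every $t\in(0,\tau]$. By property 2 and Tonelli's theorem,
$$\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal G}|h(X_\tau)-h(X)|\big]
&\le4\int_0^\tau\mathbb E\Big[\sqrt{\mathcal C(X_t)\,\Gamma h(X_t)}\ \mathbf 1\big\{t\le K/\sqrt{\mathcal C(X_t)}\big\}\Big]dt\\
&\le4e^{10}\int\sqrt{\mathcal C\,\Gamma h}\,\frac K{\sqrt{\mathcal C}}\,d\mu
\ \lesssim\ m^4\int\sqrt{\Gamma h}\,d\mu .
\end{aligned}\tag{6}$$

**Step 3: From $L^1$ to $L^2$.** Subtract a constant so that $h$ has median zero. Then $h|h|$ is bounded, $C^1$ and has median zero. Applying Eqs. (5) and (6) to it gives
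$$\int h^2d\mu\lesssim m^{15/2}\int|h|\sqrt{\Gamma h}\,d\mu .$$
Cauchy–Schwarz completes the proof. ∎

For general $N\ge m$, apply Proposition B.1 with $\beta=0$ to each block of $m$ walkers, holding the others fixed. A given pair lies in a uniformly random block with probability $\frac{m(m-1)}{N(N-1)}$. Lemma B.4 therefore gives
$$\operatorname{Var}_\Pi h\lesssim m^{15}\,\frac{m-1}{N-1}\int\Gamma h\,d\Pi,$$
which proves Proposition 3.2. ∎

### B.3 Auxiliary Results

**Lemma B.2** (Known facts on log-concave densities).

1. *If $\pi$ is isotropic and log-concave on $\mathbb R^d$, $d\ge2$, then $U(y)\le4d$ for $|y|\le1/9$.*
2. *A log-concave density on $\mathbb R$ with variance one is bounded by $1$, and puts mass at least $1/e$ on each side of its mean.*
3. *If $\pi$ is log-concave on $\mathbb R^d$, then $\operatorname{Var}_\pi U\le d$.*
4. *If $\mu$ is a log-concave probability density on $\mathbb R^n$ and $\varphi$ is Lipschitz, then*
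$$\min_{a\in\mathbb R}\int|\varphi-a|\,d\mu\lesssim\Big(\int|x|^2d\mu\Big)^{1/2}\int|\nabla\varphi|\,d\mu .$$

Items 1 and 2 follow from Theorem 5.14 and Lemmas 5.4–5.5 of Lovász and Vempala (2007). For item 3 see Fradelizi et al. (2016). Item 4 is the functional form of the isoperimetric inequality of Kannan et al. (1995) and Bobkov (1999).

The next lemma is where $d+2$ walkers are needed. The rank-deficient $(d+1)\times(d+2)$ matrices have codimension two, so a random line misses them.

**Lemma B.3** (A random line of matrices stays far from singular). *Let $Z\in\mathbb R^{k\times(k+1)}$ have rank $k$. Let $W\in\mathbb R^{k\times(k+1)}$ have independent entries with densities at most $L$. Then for every $\delta>0$,*
$$\mathbb P\Big(\inf_{s\in\mathbb R}\sigma(W+sZ)<\delta\Big)\le8k^2(k+1)L\delta .$$

*Proof.* Call the infimum $F(W)$. It is attained because $\sigma(Z)>0$. By the Eckart–Young theorem, $F$ is the Frobenius distance to the set $\mathcal R+\mathbb RZ$, where $\mathcal R$ is the set of matrices of rank less than $k$. This set is closed, being $\{F=0\}$. It is Lebesgue-null because $\mathcal R$ is an algebraic set of codimension two.

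A distance function has gradient of norm one almost everywhere off its zero set. Therefore
$$\mathbb P(F<\delta)=\mathbb E\big[|\nabla F|\,\mathbf 1\{0<F<\delta\}\big]\le\sum_{a,b}\mathbb E\Big[\Big|\frac{\partial F}{\partial W_{ab}}\Big|\,\mathbf 1\{0<F<\delta\}\Big].$$
Fix all entries except $w=W_{ab}$. By the area formula for Lipschitz functions of one variable, the conditional expectation of the $(a,b)$ term is at most
$$L\int_0^\delta\#\{w:F(W)=v\}\,dv .$$
It suffices to bound this count by $8k$ for almost every choice of $v$ and the other entries.

Consider the polynomial
$$p(s)=\det\big((W+sZ)(W+sZ)^\top-v^2I\big).$$
It has degree $2k$ and leading coefficient $\det ZZ^\top\ne0$. If $F(W)=v$, then $p$ is nonnegative on $\mathbb R$ and has a real zero. It then has a multiple root, so its discriminant $D(W,v)$ vanishes. The coefficients of $p$ have degree at most two in $w$, and $D$ has degree $4k-2$ in these coefficients. Hence $D$ has degree at most $8k$ in $w$.

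Finally, $D$ is not the zero polynomial in $(W,v)$. To see this, use the singular value decomposition to reduce to $Z=[\operatorname{diag}(z_i)\ \ 0]$, and take $W=[\operatorname{diag}(\lambda_i)\ \ 0]$ and $v=1$. The roots of $p$ are $(-\lambda_i\pm1)/z_i$, which are distinct for suitable $\lambda_i$. So for almost every choice of $v$ and the other entries, $D$ is a nonzero polynomial in $w$ and has at most $8k$ roots. ∎

**Lemma B.4** (Block Efron–Stein inequality). *Let $x_1,\dots,x_N$ be independent, and let $J$ be a uniformly random subset of $\{1,\dots,N\}$ of size $m$. For square-integrable $f$,*
$$\operatorname{Var}f\le\frac Nm\,\mathbb E_J\,\mathbb E\big[\operatorname{Var}(f\mid x_j,\ j\notin J)\big].$$

*Proof.* In the Hoeffding decomposition $f=\sum_If_I$, the inner expectation equals $\sum_{I\cap J\ne\emptyset}\mathbb Ef_I^2$. Each nonempty $I$ meets $J$ with probability at least $m/N$. ∎

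## C Analysis of the Stretch Move

### C.1 Proof of Theorem 3.3

Take $N=m$ and $\beta=1/(2m^2)$, with $V,\widetilde\Pi,\mu$ as in Appendix B.2. Since $\mathcal E$ is continuous on $L^2(\Pi)$, we may assume that $f$ is smooth and compactly supported.

Let $L_{ij}=(e_j-e_i)e_i^\top\in\mathbb R^{m\times m}$ and $T_{ij}(t)=I+tL_{ij}$. The map $X\mapsto XT_{ij}(t)$ replaces $x_i$ by $(1-t)x_i+tx_j$. It is the stretch proposal with $z=1-t$, and its Jacobian is $(1-t)^d$. For an $m\times m$ matrix $G$, define
$$\mathcal D(G)=\int\min\{\Pi(X),\Pi(XG)\}\,\big(f(XG)-f(X)\big)^2dX .$$

**Step 1: One move of prescribed length.** We claim that
$$\mathcal D(T_{ij}(t))\lesssim t^{-1}\mathcal E_{ij}(f)\qquad\text{for }0<t\le1/m.\tag{7}$$
For $0\le s\le1/m$ we have $(1-s)^d\ge1/e$ and $g(1-s)\ge1/2$. Eq. (1) therefore gives
$$\int_0^{1/m}\mathcal D(T_{ij}(s))\,ds\lesssim\mathcal E_{ij}(f).$$

For $s\in[0,t]$, write $T_{ij}(t)=T_{ij}(s)T_{ij}(s')$ with $s'=(t-s)/(1-s)$. By log-concavity, $\Pi(XT_{ij}(s))\ge\min\{\Pi(X),\Pi(XT_{ij}(t))\}$. Splitting the increment at $XT_{ij}(s)$ and changing variables in the second part gives
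$$\mathcal D(T_{ij}(t))\le2\,\mathcal D(T_{ij}(s))+2e\,\mathcal D(T_{ij}(s')).$$
The map $s\mapsto s'$ is a bijection of $[0,t]$ with $|ds'/ds|\ge3/4$. Averaging over $s\in[0,t]$ proves Eq. (7).

**Step 2: Moving all walkers.** Set $\eta=1/(16m^3)$. Let $B$ be an $m\times m$ matrix with zero column sums and off-diagonal entries in $[\eta,2\eta]$. By Lemma C.1, $I+B$ is a product of $n=m(m-1)$ factors $T_{ij}(t_{ij})$, one for each ordered pair, with $t_{ij}\in[\eta/2,3\eta]$.

Let $G$ be a partial product. It is column-stochastic, and its diagonal entries are at least $(1-3\eta)^{m-1}\ge1-\beta$. Convexity gives
$$U\big((XG)_i\big)\le(1-\beta)U(x_i)+\beta\max_jU(x_j).$$
Summing over $i$ shows that $\Pi(XG)\ge\widetilde\Pi(X)$. Also, $X\mapsto XG$ has Jacobian at least $(1-3\eta)^{nd}\ge1/2$.

Telescope over the partial products, apply Cauchy–Schwarz, and change variables in each term. With Eqs. (4) and (7), this gives
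$$\int\big(f(X(I+B))-f(X)\big)^2d\mu\le4n\sum_{i\ne j}\mathcal D(T_{ij}(t_{ij}))\lesssim\frac{n^2}\eta\,\mathcal E(f)\lesssim m^7\mathcal E(f).\tag{8}$$

**Step 3: Smoothing.** Now draw the off-diagonal entries of $B$ independently from the bump law on $[\eta,2\eta]$, and choose the diagonal so that the column sums vanish. Put
$$h(X)=\mathbb E_Bf(X(I+B)),\qquad F_X(B)=f(X(I+B))-f(X).$$
We claim that
$$\Gamma h(X)\lesssim m^6\,\mathbb E_BF_X(B)^2.\tag{9}$$

Let $\mathcal Z$ be the space of matrices with zero column sums. We use the basis $(L_{ij})_{i\ne j}$, so the coordinates of a matrix are its off-diagonal entries. Take a unit vector $a=(a_{ij})$ and set $A=\sum a_{ij}L_{ij}$. Then $|A|\le\sqrt m$ and $|\operatorname{tr}A|\le m$. Moreover,
$$\sum_{i\ne j}a_{ij}\,\partial_{ij}h(X)=\frac d{d\epsilon}\Big|_{\epsilon=0}h\big(X(I+\epsilon A)\big)=\mathbb E_B\big[v(B)\cdot\nabla F_X(B)\big],$$
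where $v(B)$ is the coordinate vector of $A+AB\in\mathcal Z$. Integration by parts turns the right side into
$$-\mathbb E_B\big[F_X(B)\,(v\cdot\zeta+\operatorname{div}v)\big].$$
Here the scores $\zeta_{ij}$ are independent and centered, with variance $40/\eta^2$.

The divergence is the trace of $B\mapsto AB$ on $\mathcal Z$. It equals $m\operatorname{tr}A$, because the range of $A$ consists of vectors with sum zero. The absolute row and column sums of $B$ are at most $4m\eta$, so $|v-a|\le|AB|\le4m^{3/2}\eta$. Hence
$$\mathbb E_B(v\cdot\zeta+\operatorname{div}v)^2\lesssim\mathbb E(a\cdot\zeta)^2+m^3\eta^2\,\mathbb E|\zeta|^2+m^4\lesssim\eta^{-2}+m^5+m^4\lesssim m^6 .$$
Cauchy–Schwarz and a supremum over $a$ prove Eq. (9).

Jensen's inequality also gives $(h(X)-f(X))^2\le\mathbb E_BF_X(B)^2$. Combining this with Proposition B.1 and Eqs. (8) and (9),
$$\operatorname{Var}_\mu f\le2\int(f-h)^2d\mu+2\operatorname{Var}_\mu h\lesssim(1+m^{15}m^6)\,m^7\,\mathcal E(f)\lesssim m^{28}\mathcal E(f).\tag{10}$$

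**Step 4: Returning to $\Pi$.** The density $\widetilde\Pi$ can be far smaller than $\Pi$ where the values $U(x_i)$ differ greatly. One move makes up the difference.

Given $X$ with $\Pi(X)>0$, choose $i\ne j$ such that $U(x_i)$ is largest and $U(x_j)$ is smallest, breaking ties by a fixed rule. Let $\Delta=U(x_i)-U(x_j)$ and $X'=XT_{ij}(1/m)$. This move lowers $\sum_lU(x_l)$ by at least $\Delta/m$ and does not raise the maximum. Therefore
$$V(X')\le\sum_lU(x_l)-(1-\beta)\frac\Delta m+\beta m\Delta\le\sum_lU(x_l).$$
It follows that $\Pi(X)\le\widetilde\Pi(X')\le\Pi(X')$.

Let $\bar f=\int f\,d\mu$. Use $(f(X)-\bar f)^2\le2(f(X)-f(X'))^2+2(f(X')-\bar f)^2$, and bound the contribution of the chosen pair by the sum over all pairs:
$$\begin{aligned}
\operatorname{Var}_\Pi f&\le2\sum_{i\ne j}\mathcal D\big(T_{ij}(\tfrac1m)\big)+2\sum_{i\ne j}\int\big(f(XT_{ij}(\tfrac1m))-\bar f\big)^2\,\widetilde\Pi\big(XT_{ij}(\tfrac1m)\big)\,dX\\
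&\lesssim m^3\mathcal E(f)+m^2\operatorname{Var}_\mu f\ \lesssim\ m^{30}\mathcal E(f).
\end{aligned}\tag{11}$$
The second line uses Eqs. (4), (7) and (10).

**Step 5: Larger ensembles.** For $N\ge m$, apply Eq. (11) to each block of $m$ walkers, holding the others fixed. A uniform ordered pair in a uniform block is a uniform ordered pair among all $N$ walkers. Lemma B.4 gives
$$\operatorname{Var}_\Pi f\lesssim\frac Nm\,m^{30}\,\mathcal E(f)\lesssim Nd^{29}\,\mathcal E(f).\qquad∎$$

**Proof of Remark 3.5.** This is the perturbation argument of Holley and Stroock (1987). For $m$ walkers, the two product densities have a ratio that varies by a factor of at most $e^{m\omega}$. The quantities $\min_a\int(f-a)^2\Pi$, $\int\Gamma f\,\Pi$ and $\mathcal E(f)$ are increasing and homogeneous of degree one in $\Pi$. So the inequalities for $m$ walkers lose a factor of at most $e^{m\omega}$. Lemma B.4 then applies unchanged. ∎

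### C.2 Proofs of Corollaries 3.4 and 4.1

**Step 1: The bottom of the spectrum.** For $\Pi(X)>0$, let
$$\alpha(z)=z^{d-1}\,\frac{\pi(x_j+z(x_i-x_j))}{\pi(x_i)} .$$
For $u\in[\frac14,\frac12]$, log-concavity gives $\alpha(1+u)\alpha(1-u)\le(1-u^2)^{d-1}\le\frac{15}{16}$. One of the two factors is therefore at most $\frac{31}{32}$. Since $g\ge\frac12$, the rejection probability is at least $\frac12\cdot\frac14\cdot\frac1{32}=\frac1{256}$. Hence each $P_{ij}$, and also $P$, has spectrum in $[-1+\frac1{128},1]$.

Together with Theorem 3.3, this shows that each update of Algorithm 1 multiplies the $\chi^2$-divergence from $\Pi$ by at most $1-c'/(Nd^{29})$, for a universal $c'>0$.

**Step 2: Sweeps.** Condition on the pairs used in a sweep. Let $Q_1,\dots,Q_N$ be their kernels and $\mathcal E_1,\dots,\mathcal E_N$ their Dirichlet forms. For $f$ of mean zero, put $f_0=f$, $f_l=Q_lf_{l-1}$ and $\epsilon_l=\mathcal E_l(f_{l-1})$. With norms in $L^2(\Pi)$, Step 1 and the spectral theorem give
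$$\|f_{l-1}\|^2-\|f_l\|^2\ge\frac{\epsilon_l}{128},\qquad\|f_l-f_{l-1}\|^2\le2\epsilon_l .$$
Since $\sqrt{\mathcal E_l}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$,
$$\sqrt{\mathcal E_l(f)}\le\sqrt{\epsilon_l}+\sqrt2\,\|f-f_{l-1}\|\le2\sum_{k=1}^N\sqrt{\epsilon_k}.$$
Thus $\mathcal E_l(f)\le512N(\|f\|^2-\|f_N\|^2)$. Averaging over $l$ and over the pairs turns the left side into $\mathcal E(f)$. By Jensen's inequality,
$$\|\mathbb Ef_N\|^2\le\Big(1-\frac{\operatorname{Gap}(P)}{512N}\Big)\|f\|^2 .$$
If $1+f$ is the density relative to $\Pi$ before the sweep, then $1+\mathbb Ef_N$ is the density after it. So each sweep contracts the $\chi^2$-divergence by this factor.

**Step 3: The initial divergence.** Take $\pi$ isotropic, and let $v_d$ be the volume of a ball of radius $\sqrt{d+2}$. Among densities with a given supremum, the uniform law on a centered ball has the least second moment. This gives $\sup\pi\ge1/v_d$.

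On the other hand, $\operatorname{vol}(\mathcal B)=v_d\sqrt{\det S_0}\ge v_d\,\kappa^{-d/2}$. The uniform density on $\mathcal B$ is therefore at most $\kappa^{d/2}e^{\sup_{\mathcal B}U}\pi$, and the initial $\chi^2$-divergence is at most $\varepsilon e^H$. Total variation is at most the square root of this divergence, so Steps 1 and 2 give both mixing bounds.

**Step 4: Geometric ergodicity.** The nondegenerate ensembles with $\Pi(X)>0$ form an absorbing set of full measure. Start from such an $X$. With positive probability, the chain selects all ordered pairs in a fixed order, draws $z<1$ each time, and accepts every proposal.

The map $(t_{ij})\mapsto X\prod T_{ij}(t_{ij})$ is polynomial. Its differential is surjective at zero by nondegeneracy, and hence almost everywhere. So the law after $N(N-1)$ updates dominates a nonzero measure with bounded density relative to $\Pi$. By Step 1, the evolution of this measure converges to a multiple of $\Pi$. The chain is therefore $\Pi$-irreducible, and it is aperiodic because it rejects with positive probability.

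A reversible, irreducible and aperiodic chain whose kernel has norm less than one on mean-zero $L^2$ functions is geometrically ergodic from almost every point (Roberts and Tweedie, 2001). This completes the proof of Corollary 3.4. ∎

**Proof of Corollary 4.1.** For each $i$,
$$\sum_j(x_j-x_i)(x_j-x_i)^\top\preceq\sum_{j<l}(x_j-x_l)(x_j-x_l)^\top=N^2S(X).$$
Thus $\int\Gamma h\,d\Pi\le N^2\mathcal E_{\mathrm L}(h)$, and Proposition 3.2 gives the first claim.

The snooker update for the pair $(i,j)$ is a conditional expectation operator $K_{ij}$, with Dirichlet form $\|f-K_{ij}f\|^2$. A stretch move for this pair leaves $K_{ij}f$ unchanged. Hence $\mathcal E_{ij}(f)=\mathcal E_{ij}(f-K_{ij}f)\le2\|f-K_{ij}f\|^2$. Average over pairs and apply Theorem 3.3. ∎

### C.3 Auxiliary Results

**Lemma C.1** (Factorization into stretch moves). *Let $m\ge4$ and $\eta=1/(16m^3)$. Let $B\in\mathbb R^{m\times m}$ have zero column sums and off-diagonal entries in $[\eta,2\eta]$. Then $I+B$ is a product of matrices $T_{ij}(t_{ij})$, one for each ordered pair $i\ne j$, with $t_{ij}\in[\eta/2,3\eta]$.*

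*Proof.* Let $G_i$ agree with $I+B$ in its first $i$ columns and with $I$ in the others. In the $\ell_1$ operator norm, $\|G_i-I\|\le4m\eta\le1/2$. So $G_{i-1}$ is invertible, and
$$G_i=G_{i-1}(I+ve_i^\top),\qquad v=G_{i-1}^{-1}Be_i .$$
The columns of $G_{i-1}$ sum to one, so the entries of $v$ sum to zero. A Neumann series gives $\|v-Be_i\|_1\le2(4m\eta)^2\le\eta/2$. Hence $w=e_i+v$ is a probability vector with $w_j\in[\eta/2,5\eta/2]$ for $j\ne i$ and $w_i\ge5/6$.

Right multiplication by $I+ve_i^\top$ moves walker $i$ to $\sum_jw_jx_j$ and fixes the others. List the other indices as $j_1,\dots,j_{m-1}$, and set
$$s_l=w_i+w_{j_1}+\dots+w_{j_l},\qquad t_l=w_{j_l}/s_l\in[\eta/2,3\eta].$$
By induction, the moves $T_{ij_1}(t_1),\dots,T_{ij_l}(t_l)$ take walker $i$ to $(w_ix_i+\sum_{k\le l}w_{j_k}x_{j_k})/s_l$. Since $s_{m-1}=1$, the product of all $m-1$ moves is $I+ve_i^\top$. Multiplying these factorizations for $i=1,\dots,m$ proves the lemma. ∎

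## D Proof of Lower Bounds

### D.1 Proof of Proposition 2.1

Choose $u$ with $u^\top\Sigma u=1$ and $u^\top S_0u=1/\kappa$. Let $s(x)=u\cdot(x-x_0)$ and $\delta=\sqrt{(d+2)/\kappa}$. Every partner $p\in\mathcal B$ has $|s(p)|\le\delta$.

A proposal $y$ from $x$ satisfies $s(y)=zs(x)+(1-z)s(p)$, and $|1-z|\le z$. So the walker can leave $A=\{s>0\}$ only when $0<s(x)\le\delta$. By Lemma B.2(2), the indicator of $A$ has Dirichlet form at most $\delta$ and variance at least $e^{-1}(1-e^{-1})>1/5$. ∎

### D.2 Proof of Proposition 2.2

Consider the determinant of the first $N$ rows of $\hat X$. An accepted stretch move multiplies it by $z>0$, so its sign is conserved. Under $\Pi$ the determinant is almost surely nonzero, and exchanging two walkers shows that each sign has probability $1/2$. The sign is therefore a nonconstant function with zero Dirichlet form. ∎

### D.3 Proof of Proposition 4.2

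Under $\Pi$, the increment $v$ proposed for the first walker is independent of $x_1$, and its coordinates are almost surely nonzero. By the reflection symmetries of the cube, its law is invariant under sign changes of individual coordinates.

Let $f=\mathbf 1\{x_1\in[0,\epsilon]^d\}$, which has variance $\epsilon^d(1-\epsilon^d)$. The first walker can leave this corner only if it is selected and every coordinate of $v$ is at least $-\epsilon$. The spectral gap is thus at most
$$\frac{\mathbb P(v_l\ge-\epsilon\text{ for all }l)}{N(1-\epsilon^d)},$$
which tends to $2^{-d}/N$ as $\epsilon\to0$. ∎
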